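# Width-independent convergence analysis for order-preserving monotone variational inequalities with capacity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variational inequalities for $n$ rates that have positive lower bounds and share $m$ linear capacity constraints. The operator is monotone and is the difference of an order-preserving marginal cost and an order-reversing marginal benefit, both of elasticity at most $\kappa$. It need not be a gradient. We prove that a Bregman extragradient method reaches relative accuracy $\varepsilon$ in the gap function after $O(\kappa^6L^6/\varepsilon)$ evaluations and matrix–vector products. Here $L$ is logarithmic in $m$, $n$, $\kappa$, $1/\varepsilon$ and the reciprocal of the smallest normalized lower bound. The estimate involves no Lipschitz constant, and the method never projects onto the feasible set. If elasticity and continuity are dropped, a relaxed solution can still be found in a number of parallel rounds polynomial in $1/\varepsilon$ and in logarithms of the data. For deterministic methods, the factor $1/\varepsilon$ is optimal, and without the order assumption $n^{\Omega(1)}$ evaluations are needed even for elasticity $O(\log^2 n)$. We apply the results to generalized Nash equilibria and bandwidth allocation.

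**MSC:** 65K15; 90C33; 47H05; 68Q25

**Keywords:** Variational inequality; Bregman distance; Width independence; Generalized Nash equilibrium; Bandwidth allocation

## 1 Introduction

Variational inequalities describe how competing users share limited resources. The standard methods for them go back to Korpelevich [17] and Tseng [22]. Nemirovski [20] proved that the Bregman extragradient method needs $O(1/\varepsilon)$ iterations for monotone Lipschitz operators. Later work treats singular operators [3], relative Lipschitz conditions [6] and functional constraints [24]. These bounds depend polynomially on constants that measure the size or the variation of the operator in a fixed geometry.

Jolaoso, Shehu and Cho [16] proposed a self-adaptive Bregman method and applied it to generalized Nash equilibria and to bandwidth allocation. They wanted to avoid both estimating a Lipschitz constant and performing expensive projections. Their theorem gives convergence without a rate, and it still assumes Lipschitz continuity. In bandwidth allocation, however, the operator $(-\omega_i/x_i)_i$ is singular, and rates and prices range over many orders of magnitude. This suggests a stronger question: can the Lipschitz constant be removed from the *running time*?

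In optimization, such bounds are called width-independent. Luby and Nisan [18] obtained them for positive linear programs. Up to logarithms, the parallel iteration count was later reduced to $\varepsilon^{-2}$ (see [1, 19]), and recently to $\varepsilon^{-1}$ by Diakonikolas and Kornowski [10]. Related results cover fair utilities [8, 9] and constant-factor submodular maximization [5]. All of these rely on an objective function, which a game usually lacks. Elasticity assumptions also appear in price adjustment, for markets with gross substitutes [7] and in the extragradient analysis of [13].

In this paper we give an affirmative answer for monotone operators that also preserve the coordinatewise order. This is the natural property of congestion: additional traffic never lowers anyone's net marginal cost. Our results are as follows.

1. With elasticity at most $\kappa$ and positive minimum rates, relative accuracy $\varepsilon$ is reached in $\kappa^6/\varepsilon$ evaluations, up to logarithms (Theorem 3.8).
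2. With no continuity at all, a relaxed solution is found in polylogarithmically many parallel rounds for each fixed $\varepsilon$ (Theorem 3.9).
3. For deterministic methods, neither the factor $1/\varepsilon$ nor the order assumption can be removed (Examples 5.1 and 5.2).

To our knowledge, these are the first width-independent bounds under general capacity constraints for a class of black-box operators without a potential.

Section 2 collects the tools, and Sect. 3 contains the algorithm and its analysis. Section 4 treats the two applications considered in [16]. Section 5 proves the lower bounds, and Sect. 6 concludes.

## 2 Preliminaries

Inequalities, products, quotients, exponentials and logarithms of vectors are taken coordinatewise. We write $\mathbf 1$ for the vector of ones and $v^\pm=\max\{\pm v,0\}$.

Let $R$ be a nonnegative $m\times n$ matrix in which the largest entry of each column is $1$. Let $l\ge\delta\mathbf 1$, where $0<\delta\le1$. Put

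$$K=\{u\ge0:Ru\le\mathbf 1\}\subset[0,1]^n,\qquad C=l+K,\qquad X=\{x:l\le x\le l+2\cdot\mathbf 1\}.$$

Every bounded set $\{x\ge l:R_0x\le c\}$ with $R_0\ge0$, $l>0$ and $R_0l<c$ has this form after a change of units. We call the columns *sources* and the rows *links*. For $A:X\to\mathbb R^n$ and $x\in C$, define

$$\operatorname{gap}(x)=\max_{y\in C}\langle Ax,x-y\rangle .$$

The point $x$ solves $VI(C,A)$ if and only if $\operatorname{gap}(x)=0$.

**Definition 2.1** The operator $A$ is

(a) *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$;

(b) *order-preserving* if $y\le x$ implies $Ay\le Ax$;

(c) a *congestion operator of elasticity $\kappa\ge1$* if $A=G-H$, where $G\ge0$, $H>0$ and, for all $x,y\in X$ and $t\ge1$,

$$y\le tx\quad\Longrightarrow\quad Gy\le t^\kappa Gx\ \text{ and }\ Hx\le t^\kappa Hy. \tag{2.1}$$

For $t=1$, condition (2.1) says that the marginal cost $G$ preserves order and the marginal benefit $H$ reverses it. We measure the gap against the total marginal benefit

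$$W(x)=\langle Hx,x\rangle .$$

These notions are invariant under the change of units $x_i\mapsto c_ix_i$, $A_i\mapsto A_i/c_i$.

**Example 2.2** Condition (2.1) holds if each $G_i$ is a polynomial of degree at most $\kappa$ with nonnegative coefficients, and each $H_i$ is a positive combination of functions $\langle b,x\rangle^{-\alpha}$ with $0\ne b\ge0$ and $0\le\alpha\le\kappa$. The sizes of the coefficients are irrelevant.

For a weight vector $w\ge\mathbf 1$, let $f(z)=\sum_iw_i(z_i\log z_i-z_i)$. Its Bregman distance and local norm are

$$D_f(v,z)=\sum_iw_i\Big(v_i\log\frac{v_i}{z_i}-v_i+z_i\Big),\qquad \|v\|_z^2=\sum_i\frac{w_iv_i^2}{z_i}.$$

Let $\Omega$ be a product of closed subintervals of $(0,\infty)$. The Bregman projection $\Pi$ onto $\Omega$ is coordinatewise clipping. The point $y=\Pi(ze^{-g/w})$ minimizes $\langle g,\cdot\rangle+D_f(\cdot,z)$ on $\Omega$, and its optimality condition reads

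$$\langle g,y-v\rangle\le D_f(v,z)-D_f(v,y)-D_f(y,z)\qquad\forall v\in\Omega. \tag{2.2}$$

**Lemma 2.3** *Let $v,z,y,y'$ be positive vectors.*

(i) *$(\sqrt{z_i}-\sqrt{v_i})^2\le D_f(v,z)$. In particular, $z_i\le2v_i+2D_f(v,z)$.*

(ii) *If $\frac23z\le y,y'\le\frac32z$, then*

$$\tfrac14\|y-y'\|_z^2\le D_f(y,y')\le\|y-y'\|_z^2,\qquad D_f(v,y')\le2D_f(v,y)+9\|y-y'\|_z^2 .$$

*Proof* Part (i) follows from $\log t\le2(\sqrt t-1)$. The first assertion of (ii) is Taylor's formula. For the second, put $b=\log(y/y')$, so that $|b_i|\le\min\{1,\,2|y_i-y_i'|/z_i\}$. We have

$$D_f(v,y')=D_f(v,y)+D_f(y,y')+\sum_iw_i(v_i-y_i)b_i .$$

By the Fenchel–Young inequality, the last sum is at most $D_f(v,y)+\sum_iw_iy_i(e^{b_i}-1-b_i)$. Since $e^{b_i}-1-b_i\le b_i^2$, this is at most $D_f(v,y)+8\|y-y'\|_z^2$. □

**Lemma 2.4** ([14]) *A variational inequality with a continuous operator on a nonempty compact convex subset of $\mathbb R^N$ has a solution.*

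**Lemma 2.5** (Markov's inequality, see [4]) *A real polynomial $P$ of degree at most $k$ satisfies $\max_{[0,L]}|P'|\le(2k^2/L)\max_{[0,L]}|P|$.*

## 3 Main results

We work under the following hypotheses.

**Assumption 3.1** The operator $A=G-H$ is a monotone congestion operator of elasticity $\kappa$ on $X$. The number $\kappa$ and a tolerance $\varepsilon\in(0,1]$ are given.

Let $Z\ge3$ be the least integer such that

$$Z\ge\frac{2^{32}mn^2\kappa^4L^4}{\delta\varepsilon},\qquad\text{where }L=2\log Z .$$

Then $L=O(\log(2mn\kappa/(\delta\varepsilon)))$. Set

$$r=\frac1{2\kappa},\quad\sigma=\frac1Z,\quad\tau=\frac{\varepsilon r^2}{1024},\quad\eta=\frac\tau L,\quad B=1024\kappa L^2,\quad\gamma=\frac1{512\kappa BL},\quad T=\Big\lceil\frac{16L}{\gamma\eta}\Big\rceil,$$

and $S=22n^2/\delta$. The constants have not been optimized. The choice of $Z$ gives

$$\gamma\eta\ge2/Z,\qquad(m+n)\sigma\le\tau,\qquad B\le\tau Z,\qquad\sigma\le\delta,\qquad6eSL\le Z. \tag{3.1}$$

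**Assumption 3.2** An evaluation at $x\in X$ returns vectors $\hat Gx$ and $\hat Hx$ with

$$Gx\le\hat Gx\le(1+Z^{-11})Gx,\qquad Hx\le\hat Hx\le(1+Z^{-11})Hx .$$

Exact evaluation is a special case. We allow errors because Theorem 3.9 needs them.

Below, $z=(s,\lambda)$ ranges over $\Omega=[\sigma,3]^n\times[\sigma,\infty)^m$.

---

**Algorithm 1** (A contracting Bregman extragradient method)

**Step 0.** Set $x_0=l$, $\Gamma_0=\langle\hat Hl,l\rangle/\delta$ and $k=0$.

**Step 1.** Compute $\beta=\langle\hat Hx_k,x_k\rangle/n$. If $\Gamma_k\le\varepsilon n\beta/2$, return $x_k$.

**Step 2.** Put $a=(1-r)x_k+rl$, $d=2\beta^{-1}\hat Hx_k+\mathbf 1$ and $w=(d,\mathbf 1)\in\mathbb R^{n+m}$. Define

$$x(s)=a+r(s-\sigma\mathbf 1),$$

$$\Phi(z)=\big(\beta^{-1}Ax(s)+R^T\lambda,\ \mathbf 1-Rs\big),\qquad\Psi(z)=\Phi(z)+\eta w\log(z/Z).$$

Let $\hat\Psi$ be $\Psi$ computed with $\hat G-\hat H$ in place of $A$.

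**Step 3.** Starting from $z^0=\sigma\mathbf 1$, compute for $t=0,\dots,T-1$

$$y^t=\Pi\big(z^te^{-\gamma\hat\Psi(z^t)/w}\big),\qquad z^{t+1}=\Pi\big(z^te^{-\gamma\hat\Psi(y^t)/w}\big).$$

**Step 4.** Let $s$ be the source part of $z^T$. Set $x_{k+1}=x(s)$ and $\Gamma_{k+1}=(1-r/4)\Gamma_k$. Increase $k$ by one and go to Step 1.

---

The algorithm is related to earlier work as follows.

(i) Step 3 is mirror-prox [20] for an entropically regularized problem. Its linear convergence under a relative Lipschitz condition is known [6]. We have no such condition with a useful constant, so we prove one along the trajectory.

(ii) The outer step is an implicit step of the best-response dynamics, whose gap decreases for monotone operators [15]. Similar contractions of the feasible set are used for minimization in [11]. Here the contraction keeps $H$ below one fixed weight vector throughout Step 3.

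Elasticity controls only the row sums of a Jacobian. For a gradient, symmetry then controls the column sums as well. The next lemma shows that monotonicity can replace symmetry at the cost of a logarithm.

**Lemma 3.3** *Let $\mu>0$, $\langle u,v\rangle_\mu=\sum_i\mu_iu_iv_i$ and $\sum_i\mu_i\le e^{2L}\min_i\mu_i$, where $L\ge1$. Suppose that the matrix $J$ satisfies $\langle Jv,v\rangle_\mu\ge0$ for all $v$. Then its operator norm satisfies*

$$\|J\|_\mu\le64L\max_i\sum_j|J_{ij}| .$$

*Proof* We may assume that the largest absolute row sum is $1$. Comparison with the maximum norm gives $\|J^k\|_\mu\le e^L$ for every $k$. Positivity gives $\|e^{-tJ}\|_\mu\le1$ for $t\ge0$.

Fix unit vectors $u,v$ and put $g(t)=\langle e^{-tJ}u,v\rangle_\mu$. Then $|g|\le1$ and $|g^{(k)}|\le e^L$ on $[0,\infty)$. Let $k=\lceil4L\rceil$, and let $P$ be the Taylor polynomial of $g$ at $0$ of degree $k-1\le4L$. On $[0,L]$,

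$$|g-P|\le e^LL^k/k!\le e^L(e/4)^{4L}\le1 .$$

Hence $|P|\le2$ there, and Lemma 2.5 gives $|\langle Ju,v\rangle_\mu|=|P'(0)|\le64L$. □

In the next four lemmas we fix an outer iteration with $x=x_k\in C$. After dividing $G$ and $H$ by $\beta$, we may assume $\beta=1$. Then $n/2\le W(x)\le n$.

For $s\in[\sigma,3]^n$ we have $x(s)\in X$ and $x(s)\ge(1-r)x$. Since $(1-r)^{-\kappa}\le2$, it follows that

$$Hx(s)\le d\le4Hx+\mathbf 1,\qquad Gx\le2Gx(s),\qquad d\le(3n/\delta)\mathbf 1. \tag{3.2}$$

In particular, $\|w\|_1\le Z$. For $z\in\Omega$ with $z\le Z\mathbf 1$, we have $-\tau\le\eta\log(z_i/Z)\le0$. Finally, for $u=s-\sigma\mathbf 1$,

$$\begin{aligned}\langle\Phi(z),z-\sigma\mathbf 1\rangle&=\langle Ax(s),u\rangle+\|\lambda\|_1-\sigma\langle\lambda,R\mathbf 1\rangle-m\sigma+\sigma\langle\mathbf 1,Rs\rangle\\&\ge\langle Ax(s),u\rangle+(1-\tau)\|\lambda\|_1-\tau .\end{aligned} \tag{3.3}$$

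**Lemma 3.4** *The problem $VI(\Omega,\Psi)$ has a solution $z^*$ such that $\langle w,z^*\rangle\le S$, $\Phi(z^*)\ge\eta w$, and $\Phi_i(z^*)\le\tau w_i$ whenever $z_i^*>\sigma$.*

*Proof* By (2.1), $G$ and $H$ are Lipschitz on $X$, with some constant. Lemma 2.4 therefore gives a solution $z^*=(s^*,\lambda^*)$ on $\Omega\cap\{\lambda\le Z\mathbf 1\}$.

If $z_i^*>\sigma$, then $\Psi_i(z^*)\le0$, so $\Phi_i(z^*)\le\tau w_i$. With $u^*=s^*-\sigma\mathbf 1$, (3.2) and (3.3) now give

$$(1-2\tau)\|\lambda^*\|_1\le(1+\tau)\langle d,u^*\rangle+\tau .$$

Thus $\|\lambda^*\|_1\le19n^2/\delta<Z$. The upper bounds on $\lambda$ are inactive, so the link components of $\Psi(z^*)$ are nonnegative. This implies $Rs^*\le\mathbf 1$ and hence $s^*\le\mathbf 1$. The upper bounds on $s$ are therefore inactive too.

Consequently $\Psi(z^*)\ge0$, the point $z^*$ solves $VI(\Omega,\Psi)$, and $\langle w,z^*\rangle\le S$. Since $z_i^*\le S\le Z/e$, we obtain $\Phi(z^*)\ge\eta w$. □

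Define the normalized price of source $i$ and the load of link $j$ by

$$p_i(z)=\frac{(Gx(s)+R^T\lambda)_i}{d_i},\qquad q_j(z)=(Rs)_j .$$

These may be very large on $\Omega$. We show that along the trajectory the loads stay polylogarithmic, as do the prices of all sources above their lower bound.

**Lemma 3.5** *For $0\le t\le T$:*

(i) *$D_f(z^*,z^t)\le(1+\gamma\eta/2)^{-t}SL+Z^{-8}$;*

(ii) *$q_j(z^t)\le16\log(e\lambda_j^t/\sigma)$ for every link $j$;*

(iii) *$p_i(z^t)\le256\kappa L\log(Z/s_i^t)$ for every source $i$ with $s_i^t>\sigma$.*

*Proof* For $t=0$, the assertions follow from $D_f(z^*,\sigma\mathbf 1)\le L\langle w,z^*\rangle$ and $n\sigma\le1$. Assume them for $t$, and write $z=z^t$, $y=y^t$ and $z^+=z^{t+1}$.

*Step 1: the relative changes are small.* By (i), Lemma 2.3(i) and (3.1), $z\le(Z/e)\mathbf 1$. At every point of $\Omega$ below $Z\mathbf 1$, both $\varphi=\Psi/w$ and $\varphi=\hat\Psi/w$ satisfy

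$$p_i-2\le\varphi_i\le2p_i\ \text{ for sources},\qquad-q_j\le\varphi_j\le1-q_j\ \text{ for links}. \tag{3.4}$$

Call a point of $\Omega$ *near* if each coordinate is within a factor $e^{2\gamma B}\le3/2$ of the corresponding coordinate of $z$. Near points lie below $Z\mathbf 1$. Since $x(s)=(a-r\sigma\mathbf 1)+rs$ has a nonnegative constant term, (2.1) shows that prices and loads at near points are within a factor $e^{2\kappa\gamma B}\le2$ of their values at $z$.

Let $I$ consist of all links and of the sources with $p_i(z)\le B/4$. By (ii), $q_j(z)\le16L$. By (iii), $z_i=\sigma$ for $i\notin I$.

Now (3.4) gives $y_i=\sigma$ for $i\notin I$, and $|\hat\Psi_i(z)|\le Bw_i$ for $i\in I$. So $y$ is near. Applying (3.4) at $y$ gives $z_i^+=\sigma$ for $i\notin I$, and $|\hat\Psi_i(y)|\le Bw_i$ for $i\in I$. So $z^+$ is near as well.

*Step 2: a local Lipschitz estimate.* The operator $\Psi$ is monotone and locally Lipschitz. Let $\zeta$ be a near interior point at which it is differentiable. Its Jacobian at $\zeta$ has a nonnegative quadratic form. Applying (2.1) in the directions $v$ with $|v|\le\zeta$ gives, for a source $i\in I$,

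$$\sum_j|\partial_j\Psi_i(\zeta)|\,\zeta_j\le w_i\big(\kappa p_i(\zeta)+\kappa+\eta\big)\le\kappa Bw_i .$$

For a link $i$, the same sum equals $q_i(\zeta)+\eta\le\kappa Bw_i$.

By the theorems of Rademacher and Fubini, $[z,y]$ is a limit of near interior segments along which $\Psi$ is differentiable almost everywhere. Integrate the Jacobian along these segments and pass to a convergent subsequence. We obtain a matrix $M$ with nonnegative quadratic form such that

$$\Psi(y)-\Psi(z)=M(y-z),\qquad\sum_j|M_{ij}|z_j\le2\kappa Bw_i\quad(i\in I).$$

For $i,j\in I$, put $J_{ij}=M_{ij}z_j/w_i$ and $\mu_i=w_iz_i$. Then $\langle Jv,v\rangle_\mu\ge0$ and $\sum\mu_i/\min\mu_i\le Z^3\le e^{2L}$. The vectors $y-z$ and $y-z^+$ are supported in $I$, so Lemma 3.3 yields

$$\begin{aligned}\gamma\langle\Psi(y)-\Psi(z),y-z^+\rangle&\le128\gamma\kappa BL\,\|y-z\|_z\|y-z^+\|_z\\&\le\tfrac18\big(\|y-z\|_z^2+\|y-z^+\|_z^2\big).\end{aligned} \tag{3.5}$$

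*Step 3: proof of (i).* Let $g=\hat\Psi(z)$ and $g'=\hat\Psi(y)$ on $I$, and let $g=\Psi(z)$ and $g'=\Psi(y)$ outside $I$. Outside $I$ the exact and the computed values are both positive. Hence $g$ and $g'$ produce the same points $y$ and $z^+$ as the algorithm.

Apply (2.2) to $y$ with $v=z^+$, and to $z^+$ with $v=z^*$. Adding the two inequalities gives

$$\gamma\langle g',y-z^*\rangle\le D_f(z^*,z)-D_f(z^*,z^+)-D_f(z^+,y)-D_f(y,z)+\gamma\langle g'-g,y-z^+\rangle .$$

The $i$th coordinates of $g-\Psi(z)$ and $g'-\Psi(y)$ are at most $Z^{-11}Bw_i$ in absolute value. Replacing $g$ and $g'$ by the exact values therefore costs at most $3\gamma BZ^{-11}\|w\|_1Z\le Z^{-9}$.

Since $\Phi$ is monotone and $z^*$ solves $VI(\Omega,\Psi)$,

$$\langle\Psi(y),y-z^*\rangle\ge\eta\langle\nabla f(y)-\nabla f(z^*),y-z^*\rangle\ge\eta D_f(z^*,y).$$

Using (3.5) and Lemma 2.3(ii), we get

$$\gamma\eta D_f(z^*,y)\le D_f(z^*,z)-D_f(z^*,z^+)-\tfrac18\|y-z^+\|_z^2+Z^{-9}.$$

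Since $9\gamma\eta/2\le1/8$, the last inequality of Lemma 2.3(ii) gives

$$(1+\gamma\eta/2)D_f(z^*,z^+)\le D_f(z^*,z)+Z^{-9}.$$

Together with $\gamma\eta/2\ge1/Z$, this proves (i) for $t+1$.

*Step 4: proof of (ii).* By (3.4), $s^+\le e^{2\gamma}s$. Thus $q_j(z^+)\le(1+4\gamma)q_j(z)$. If $q_j(z)<4$, then $q_j(z^+)\le8$ and (ii) holds. Otherwise

$$\hat\Psi_j(y)\le1-q_j(z)/2\le-q_j(z)/4 .$$

In this case $16\log\lambda_j$ increases by at least $4\gamma q_j(z)$, which covers the increase of $q_j$.

*Step 5: proof of (iii).* By (3.4), $\lambda^+\le e^{32\gamma L}\lambda$. The one-sided condition (2.1) gives $Gx(s^+)\le e^{2\gamma\kappa}Gx(s)$, however fast other sources decrease. Hence

$$p_i(z^+)\le(1+64\gamma\kappa L)\,p_i(z).$$

Suppose that $s_i^+>\sigma$. If $p_i(z)<8$, then $p_i(z^+)\le16$ and (iii) holds. Otherwise $\hat\Psi_i(y)/w_i\ge p_i(z)/4$. Then $\sigma<s_i^+\le s_ie^{-\gamma p_i(z)/4}$, so (iii) applies to $i$ at time $t$. Its right side increases by at least $64\gamma\kappa Lp_i(z)$, which covers the increase of $p_i$. □

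**Lemma 3.6** *The point $z=z^T$ satisfies $\Phi(z)\ge0$ and $\langle\Phi(z),z-\sigma\mathbf 1\rangle\le2\tau\langle w,z\rangle$.*

*Proof* We have $(1+\gamma\eta/2)^{-T}\le Z^{-8}$, so $D_f(z^*,z)\le Z^{-7}$. Since $z_i^*\ge\sigma$, Lemma 2.3(i) gives $|\log(z_i/z_i^*)|\le4Z^{-3}$. By (2.1), the prices, loads and marginal benefits at $z$ are those at $z^*$ multiplied by factors in $[1-Z^{-2},1+Z^{-2}]$. Using $Hx(s^*)\le d$ and $Rs^*\le\mathbf 1$, we obtain

$$(1-Z^{-2})\Phi(z^*)-2Z^{-2}w\le\Phi(z)\le(1+Z^{-2})\Phi(z^*)+2Z^{-2}w .$$

By Lemma 3.4, $\Phi(z)\ge0$, and $\Phi_i(z)\le2\tau w_i$ whenever $z_i^*>\sigma$.

It remains to consider coordinates with $z_i^*=\sigma<z_i$. For these, $z_i-\sigma\le Z^{-2}z_i$. Also $\Phi_i(z)\le Bw_i$, by Lemma 3.5(iii) for sources and trivially for links. Hence $\Phi_i(z)(z_i-\sigma)\le\tau w_iz_i$. Summing over all coordinates finishes the proof. □

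**Lemma 3.7** *The point $x^+=x_{k+1}$ lies in $C$, and*

$$\operatorname{gap}(x^+)\le\Big(1-\frac{3r}4\Big)\operatorname{gap}(x)+\frac{\varepsilon r}8\big(W(x)+W(x^+)\big).$$

*Proof* Write $z^T=(s,\lambda)$ and $u=s-\sigma\mathbf 1$. Lemma 3.6 gives $u\in K$, so $x^+=(1-r)x+r(l+u)\in C$. Put

$$\rho=\max_{v\in K}\langle Ax^+,u-v\rangle .$$

Since $x-x^+=r(x-l-u)$, monotonicity gives

$$\langle Ax^+,x-l-u\rangle\le\langle Ax,x-l-u\rangle\le\operatorname{gap}(x).$$

As $x^+-l-u=(1-r)(x-l-u)$, it follows that

$$\operatorname{gap}(x^+)\le(1-r)\operatorname{gap}(x)+\rho. \tag{3.6}$$

We now estimate $\rho$. The inequality $Ax^++R^T\lambda\ge0$ implies $\rho\le\langle Ax^+,u\rangle+\|\lambda\|_1$. By (3.3), Lemma 3.6 and $\sigma\|d\|_1\le1$,

$$\langle Ax^+,u\rangle+(1-3\tau)\|\lambda\|_1\le2\tau\langle d,u\rangle+3\tau .$$

Since $Ax^+\ge-d$, this gives $\|\lambda\|_1\le2\langle d,u\rangle+1$. Therefore, using (3.2) and $n+1\le4W(x)$,

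$$\rho\le8\tau\big(\langle d,u\rangle+1\big)\le32\tau\big(\langle Hx,u\rangle+W(x)\big). \tag{3.7}$$

Write $\langle Hx,u\rangle=\langle Gx,u\rangle-\langle Ax,u\rangle$. The second term satisfies

$$-\langle Ax,u\rangle=\langle Ax,x-l-u\rangle-\langle Ax,x-l\rangle\le\operatorname{gap}(x)+W(x).$$

For the first term, (3.2), $0\in K$ and $ru\le x^+$ give

$$\langle Gx,u\rangle\le2\langle Ax^+,u\rangle+2\langle Hx^+,u\rangle\le2\rho+2W(x^+)/r .$$

Substitute both bounds into (3.7) and absorb the term containing $\rho$. This gives

$$\rho\le64\tau\big(\operatorname{gap}(x)+2W(x)+2W(x^+)/r\big).$$

Since $64\tau=\varepsilon r^2/16$, the claim follows from (3.6). □

We can now prove the main theorem.

**Theorem 3.8** *Under Assumptions 3.1 and 3.2, Algorithm 1 returns a point $x\in C$ such that*

$$\langle Ax,x-y\rangle\le\varepsilon\langle Hx,x\rangle\qquad\forall y\in C .$$

*The number of evaluations and of multiplications by $R$ and $R^T$ is*

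$$O\Big(\frac{\kappa^6}{\varepsilon}\log^6\frac{2mn\kappa}{\delta\varepsilon}\Big),$$

*with an absolute implied constant. Each evaluation is accompanied by $O(m+n)$ further scalar operations.*

*Proof* Lemma 3.7 is invariant under scaling, so it holds for the original $G$ and $H$. Write $W_k=W(x_k)$. We claim that

$$\operatorname{gap}(x_k)\le\max\{\Gamma_k,\ \varepsilon W_k/2\}. \tag{3.8}$$

For $k=0$, we have $\operatorname{gap}(l)\le\langle Hl,\mathbf 1\rangle\le\Gamma_0$. Suppose that (3.8) holds for $k$ and that the algorithm does not stop there. Then $\varepsilon W_k<2\Gamma_k$, and so $\operatorname{gap}(x_k)\le\Gamma_k$. By Lemma 3.7,

$$\operator{}{}\operatorname{gap}(x_{k+1})\le\Big(1-\frac r2\Big)\Gamma_k+\frac{\varepsilon r}8W_{k+1}\le\Big(1-\frac r4\Big)\Gamma_{k+1}+\frac r4\cdot\frac{\varepsilon W_{k+1}}2 .$$

This proves (3.8). At termination $\Gamma_k\le\varepsilon W_k$, so the returned point has the required accuracy.

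Every $x\in C$ satisfies $l\le x\le(2/\delta)l$. Hence $W(x)\ge(\delta/2)^\kappa W(l)$. On the other hand, $\Gamma_k\le(2/\delta)e^{-rk/4}W(l)$. The stopping test therefore succeeds within $O(\kappa^2L)$ outer iterations. Each of them uses $2T+1=O(\kappa^4L^5/\varepsilon)$ evaluations. □

Next we remove all regularity assumptions. Because of the order property, smoothing along a single ray controls variation in every direction. We use the Laplace kernel, whose stability under shifts is familiar from differential privacy [12].

**Theorem 3.9** *Let $0<\varepsilon\le1$, and let $A$ be monotone and order-preserving on $\{x:e^{-\varepsilon}l\le x\le e^\varepsilon(l+2\cdot\mathbf 1)\}$. Continuity is not assumed. Suppose that $|A_i|\le M$ on this box for all $i$, and let $0<\vartheta\le M/e$. Put $\kappa=\varepsilon^{-1}\log(M/\vartheta)$.*

*Then one can compute $x\in C$ such that some $g\in\operatorname{conv}\{A(e^tx):|t|\le\varepsilon\}$ satisfies*

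$$\langle g,x-y\rangle\le\varepsilon\big\langle A(e^{-\varepsilon}x)^-+\vartheta\mathbf 1,\ x\big\rangle\qquad\forall y\in C .$$

*The computation uses $O(\varepsilon^{-7}L^6\log^6(M/\vartheta))$ rounds. Each round evaluates $A$ in parallel at $(2mn\kappa/(\delta\varepsilon))^{O(1)}$ points of one ray.*

*Proof* Let $\nu$ be the probability density on $[-\varepsilon,\varepsilon]$ proportional to $e^{-\kappa|t|}$. Since $\kappa\varepsilon\ge1$, we have $\nu(\varepsilon)\le\kappa\vartheta/M$. For $x\in X$, define

$$Gx=\vartheta\mathbf 1+\int A(e^tx)^+\nu(t)\,dt,\qquad Hx=\vartheta\mathbf 1+\int A(e^tx)^-\nu(t)\,dt .$$

The operator $G-H$ is an average of the monotone operators $x\mapsto A(e^tx)$, so it is monotone.

Let $y\le e^bx$ with $b\ge0$. For $t\le\varepsilon-b$, we have $A(e^ty)^+\le A(e^{t+b}x)^+$ and $\nu(t)\le e^{\kappa b}\nu(t+b)$. The remaining values of $t$ have probability at most $\nu(\varepsilon)(e^{\kappa b}-1)/\kappa$. Hence

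$$Gy\le\vartheta\mathbf 1+e^{\kappa b}(Gx-\vartheta\mathbf 1)+(e^{\kappa b}-1)\vartheta\mathbf 1=e^{\kappa b}Gx .$$

Shifting in the opposite direction gives $Hx\le e^{\kappa b}Hy$. Thus $G-H$ satisfies Assumption 3.1.

To evaluate $G$ and $H$, take a grid on $[-\varepsilon,\varepsilon]$ of mesh at most $b$, where $e^{\kappa b}=1+Z^{-11}$. In the argument of $A$, round $t$ up to the grid for $G$ and down for $H$. The resulting finite sums are upper bounds for $G$ and $H$. By the calculation just made, they are too large by a factor of at most $e^{\kappa b}$. So Assumption 3.2 holds with $O(\kappa Z^{11})$ grid points.

Apply Theorem 3.8 and take $g=Gx-Hx$. The conclusion follows from $Hx\le A(e^{-\varepsilon}x)^-+\vartheta\mathbf 1$. □

## 4 Applications

### 1. Generalized Nash equilibrium problem

Suppose that player $k$ controls a block $x^k$ of rates and has a cost $\theta_k$ that is convex and differentiable in $x^k$. The players share the constraint $x\in C$. Let $A=(\nabla_{x^k}\theta_k)_k$. Convexity and Theorem 3.8 give the following result.

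**Corollary 4.1** *If $A$ satisfies Assumptions 3.1 and 3.2, then the output of Algorithm 1 satisfies*

$$\sum_k\big[\theta_k(x)-\theta_k(y^k,x^{-k})\big]\le\varepsilon W(x)\qquad\forall y\in C .$$

*In particular, no player gains more than $\varepsilon W(x)$ by a feasible deviation.*

As an example, consider multipath flow control. Player $k$ owns a set $P_k$ of paths, and path $i$ uses $b_{ji}\ge0$ units of link $j$. Put

$$t_k=\sum_{i\in P_k}x_i,\qquad y_{kj}=\sum_{i\in P_k}b_{ji}x_i,\qquad y_j=\sum_ky_{kj},$$

$$\theta_k(x)=\sum_jy_{kj}c_j(y_j)-U_k(t_k).$$

Assume that $U_k'(t)=\omega_kt^{-\alpha_k}$ with $\omega_k>0$ and $0\le\alpha_k\le\alpha$. Assume also that each delay $c_j$ is a polynomial of degree at most $3$ with nonnegative coefficients. For $i\in P_k$,

$$G_i=\sum_jb_{ji}\big(c_j(y_j)+y_{kj}c_j'(y_j)\big),\qquad H_i=\omega_kt_k^{-\alpha_k}.$$

By Example 2.2, we may take $\kappa=\max\{3,\alpha\}$.

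Monotonicity follows from a standard calculation (compare [2]). In the variables $(y_{kj})_k$, link $j$ contributes the quadratic form

$$c_j'\big(\langle\mathbf 1,v\rangle^2+\|v\|_2^2\big)+c_j''\langle\mathbf 1,v\rangle\sum_ky_{kj}v_k .$$

This is at least $c_j'\big(|\langle\mathbf 1,v\rangle|-\|v\|_2\big)^2\ge0$, because $y_jc_j''\le2c_j'$.

The operator is not a gradient in general. For two single-path players on one link with $c(y)=y^2$, we have $\partial_2G_1-\partial_1G_2=2(x_1-x_2)$.

For fixed $\alpha$, Corollary 4.1 therefore computes an approximate equilibrium with work equal to the input size times $1/\varepsilon$, up to logarithms of $mn/(\delta\varepsilon)$. The bound is uniform in the weights and the delay coefficients.

### 2. Utility-based bandwidth allocation problem

When $G=0$, no minimum rates are needed.

**Corollary 4.2** *Let $H>0$ satisfy its part of (2.1) on the open orthant, and let $-H$ be monotone. Then $O(\kappa^6\varepsilon^{-1}\log^6(2mn\kappa/\varepsilon))$ evaluations and matrix–vector products suffice to find $x\in K$ with*

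$$\langle Hx,y\rangle\le(1+\varepsilon)^2\langle Hx,x\rangle\qquad\forall y\in K .$$

*Proof* Apply Theorem 3.8 to $-H(\cdot/(1+\varepsilon))$ with $l=(\varepsilon/n)\mathbf 1$. Write the output as $(1+\varepsilon)x$. Since $Rl\le\varepsilon\mathbf 1$, we have $x\in K$. For $y\in K$,

$$\langle Hx,y\rangle\le\langle Hx,l+y\rangle\le(1+\varepsilon)^2\langle Hx,x\rangle .\qquad\square$$

If $H=\nabla U$, then $U(y)-U(x)\le3\varepsilon\langle\nabla U(x),x\rangle$. For weighted proportional fairness, with one or several paths per user, the error is at most $3\varepsilon\sum_k\omega_k$. This order of complexity was already known for linear utilities [10] and for single-path proportional fairness [8]. Corollary 4.2 needs neither separability nor a utility function.

## 5 Examples

We give two lower bounds for deterministic algorithms that may evaluate the operator exactly anywhere in $X$. Both use a resisting oracle in the sense of [21]. Hiding information behind flat regions is also a known device; see, for instance, [23].

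**Example 5.1** *For every $k\ge2$, there is a family satisfying Assumption 3.1, with $\kappa=6$, $\delta=1$ and $m=n=128k^4$, on which fewer than $k$ evaluations cannot guarantee $\operatorname{gap}(x)<W(x)/(384k)$.*

Let $R$ be the identity and $l=\mathbf 1$. Split $v=x-\frac32\mathbf 1$ into $k$ blocks $v^j$ of size $N=128k^3$. Take $\xi^j\in\{\pm1\}^N$ with zero sum, and put

$$\bar v_j=\frac{\langle\mathbf 1,v^j\rangle}N,\qquad u_j=\frac{\langle\xi^j,v^j\rangle}N,\qquad\psi(u)=\operatorname{sign}(u)\Big(|u|-\frac1{8k}\Big)^+.$$

Define

$$(Ax)^1=v^1-\tfrac14\xi^1,\qquad(Ax)^j=v^j+\bar v_{j-1}\mathbf 1-\psi(u_{j-1})\xi^j\quad(j\ge2).$$

The map $v\mapsto Ax-v$ is nonexpansive in the Euclidean norm, so $A$ is monotone. A nonnegative increment of $v$ changes $u_j$ by at most the increase of $\bar v_j$, so $A$ preserves order.

On $X$ we have $|A_i|\le9/2$, and $A$ is $3$-Lipschitz in the maximum norm. Put $H=6\cdot\mathbf 1$ and $G=A+H$. If $y\le tx$, then $Gy\le Gx+9(t-1)\mathbf 1\le t^6Gx$. Thus Assumption 3.1 holds, and $W\le12n$ on $C$.

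Solving block by block gives a zero $x^*$ of $A$ with $\|x^*-\frac32\mathbf 1\|_\infty\le\frac14$. Testing with $y=x^*-\frac14\operatorname{sign}(Ax)$ and using monotonicity gives $\operatorname{gap}(x)\ge\|Ax\|_1/4$. If $|u_k|\le1/(8k)$, then

$$\|Ax\|_1\ge N\Big(\big|u_1-\tfrac14\big|+\sum_{j\ge2}|u_j-\psi(u_{j-1})|\Big)\ge\frac N8 ,$$

and hence $\operatorname{gap}(x)\ge W(x)/(384k)$.

Regard the output as query number $k$. After seeing query $j$, choose $\xi^j$ so that $|u_j|\le1/(8k)$ at all of the first $j$ queries. To see that this is possible, pair the coordinates and give each pair random opposite signs. The expected sum of $u_j^2$ over these queries is at most $2k/N=(8k)^{-2}$.

With these choices, the answer to query $j$ depends only on $\xi^1,\dots,\xi^j$. The answers are therefore consistent with a single operator, and the output has $|u_k|\le1/(8k)$. □

**Example 5.2** *Let $h\ge1$, $n=17\cdot40^h$, $R=(1,\dots,1)$ and $l=\mathbf 1/n$. There is a family of operators $A=-H$, where $H>0$ is the gradient of a concave function, with the following properties.*

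(a) *If $x/t\le y\le tx$, then $Hy\le t^\kappa Hx$, where $\kappa=O(\log^2n)$.*

(b) *Fewer than $2^h\ge(n/17)^{1/6}$ evaluations cannot guarantee $\operatorname{gap}(x)\le W(x)/10$.*

Thus the one-sided condition (2.1) cannot be weakened to a two-sided one, even for concave maximization on a single link.

*Construction.* Put $N=2^h$, $\omega=4^{-h}/2$ and $c=2\log(1+4^h)$. Let $\pi=0$ on $[0,1]$ and $\pi=1$ on $[2,\infty)$. On $[1,\frac32]$, set $\pi(t)=\omega(e^{c(t-1)}-1)$ and $\pi(3-t)=1-\pi(t)$. Then $\pi$ is continuous, and

$$\pi'=c\,(\min\{\pi,1-\pi\}+\omega)\quad\text{on }(1,2). \tag{5.1}$$

Define $\chi(t)=\int_0^t(1-\pi)$ and $\mathcal M(a,b)=a\chi(b/a)$. The function $\mathcal M$ is concave and nondecreasing, and it lies between $\min\{a,b\}$ and $2\min\{a,b\}$. For $b\ge2a$, its value and gradient do not depend on $b$.

Label the leaves of a binary tree of height $h$, from left to right, by distinct coordinates $i_1,\dots,i_N$. The value of a leaf is its coordinate of $x$. Put $o_j=10^{j-1}20^{-h}/2$. A node of height $j$, whose left and right children have values $V_1$ and $V_2$, has value

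$$\mathcal M(V_1+o_j,\ V_2+4o_j).$$

Let $V(x)$ be the value of the root, and set

$$Q=V+\frac{\langle\mathbf 1,x\rangle}N,\qquad U=4\chi(Q/4)+\frac{\langle\mathbf 1,x\rangle}N,\qquad H=\nabla U .$$

Then $U$ is concave, and

$$H_i=\chi'(Q/4)\big(\partial_iV+1/N\big)+1/N .$$

*Proof of (a).* Consider a path on which $\log x$ moves with speed at most $1$ in the maximum norm. The logarithm of a positive concave nondecreasing function on the orthant then moves with speed at most $1$.

If $i$ labels a leaf, $\partial_iV$ is a product of $h$ partial derivatives of $\mathcal M$; otherwise it vanishes. With $t=b/a$, each factor is either $1-\pi(t)$ or $\int_0^ts\pi'(s)\,ds\ge\pi(t)$. By (5.1), each such factor $g$ satisfies $0\le g\le2$ and $|\dot g|\le8c(g+\omega)$ almost everywhere. The same holds for $\chi'(Q/4)$.

Since $2^h\omega=1/(2N)$, the product rule gives $|\dot H_i|\le8c(h+1)H_i$. So (a) holds with $\kappa=8c(h+1)$.

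*Proof of (b).* Call a coordinate *small* if it is at most $o_1$. By induction, a node of height $j$ with a small leaf below it has value at most $o_{j+1}$. Consequently, if the left subtree of a node contains a small leaf, its right subtree affects neither its value nor its gradient. In particular, if $x_{i_t}$ is small, then $Hx$ depends only on $i_1,\dots,i_t$.

At query $t$, choose $i_t$ as follows. If $\langle\mathbf 1,x\rangle\ge8N$, then $Hx=\mathbf 1/N$, and we take any unused coordinate. Otherwise fewer than $8N/o_1=16\cdot40^h$ coordinates fail to be small, and we take an unused small one. In both cases the answer does not depend on later choices.

Regard the output $x\in C$ as query number $N$. Since $\langle\mathbf 1,x\rangle\le2$, the coordinate $x_{i_N}$ is small. Hence $V(x)\le o_{h+1}=1/(2N)$ and $U(x)\le9/(2N)$.

Now put $y=l+N^{-1}\sum_te_{i_t}\in C$, where $e_i$ are the coordinate vectors. Then $V(y)\ge1/N$ and $U(y)\ge5/N$. Concavity and $U(0)\ge0$ give

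$$\operatorname{gap}(x)\ge\frac1{2N},\qquad W(x)\le U(x)\le\frac9{2N}.$$

Therefore $\operatorname{gap}(x)\ge W(x)/9$. □

## 6 Conclusion

For monotone congestion operators of fixed elasticity, a variational inequality with capacity constraints and positive minimum rates can be solved to relative accuracy $\varepsilon$ in $1/\varepsilon$ evaluations, up to logarithms. This order is optimal for deterministic methods. Width independence thus does not require an objective function, but it can fail when the order assumption is removed.

The results are finite-dimensional and do not cover pseudo-monotone operators. The constants are too large to serve as practical stepsizes. We leave open the optimal dependence on $\kappa$, and whether Theorem 3.9 holds with polylogarithmically many evaluations in total.
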